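# Multiuser Diversity of the Max-Weight Queue Iteration in Large Symmetric Rayleigh Networks – A Fluid Queue Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-weight queue (MWQ) power control saves energy by favoring links whose channels are near a peak. We ask how much of this multiuser diversity gain remains when the powers follow a gradient iteration that is slower than the fading. The model has $L$ equally loaded links with a common receiver, a fixed total load $R$, independent Gauss–Markov Rayleigh fading of rate $a$, and no peak power limit. The iteration runs in continuous time with step size $\kappa$ and tradeoff parameter $V$. Let $k=L\kappa V/(a(e^R-1))$. Suppose that $k$ is bounded away from zero, $\kappa V\log L\ll a$ and $V\gg(1+1/a)\log^3L$. We prove that the average power and delay are asymptotically those of a static channel of gain $\Gamma(k)$, a function determined by a single fluid queue. For large $k$, $\Gamma(k)=\mathcal W(3\sqrt3\,k)+o(1)$, where $\mathcal W$ is the Lambert function. We also show that no stabilizing controller whose powers decrease at rate at most $\kappa V$ has gain above $\log(1+k)+O(1)$, even if it knows the future. In this regime, additional links therefore compensate exactly for a slower iteration.

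## I. Introduction

The MWQ policy maximizes a queue-weighted sum rate minus $V$ times the transmit power [2], [3]. It adapts to both the channel state information (CSI) and the queue state information (QSI). When many links share a receiver, the CSI is especially valuable: the best of $L$ Rayleigh channels has gain close to $\log L$, and using it divides the required power by that factor [4], [5].

Chen and Lau [1] studied the case where the MWQ problem is not solved at each instant, and the powers instead follow a projected gradient iteration while the CSI and QSI move. They bounded the delay for step sizes above a threshold. In their six-link simulations, the advantage of the iteration over constant power disappears as the fading accelerates.

This raises a question about network size. With more links the peaks are higher, but they are also shorter, and the optimal allocation keeps moving from one link to another. *Does a slow iteration benefit from additional links, and by how much?*

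Tracking bounds are known for fading multiple-access channels [6], for cross-layer algorithms [7], and for general time-varying convex problems [8]–[10]. They give near-optimality when the problem changes slowly relative to the algorithm. For schedulers of limited speed, [11] and [12] guarantee a fraction of the capacity region. To our knowledge, no earlier work determines the diversity gain of the MWQ iteration. Three difficulties arise.

- **No Target to Track:** A slow iteration need not stay near the instantaneous optimum. Moreover, the Hessian of the MWQ objective has rank one when the queues are equal, so strong concavity is unavailable.
- **Coupling of Many Queues and Powers:** The queues set the weights and the decoding order, and the powers drain the queues. The estimates must hold uniformly in $L$ over an infinite horizon.
- **Rare Channel Peaks:** The gain depends on the durations of high excursions of the channel, as well as on their heights.

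We compare the iteration with a second gradient flow, which splits into $L$ independent *virtual fluid queues*. Running this flow slightly slower and slightly faster than the real one gives matching bounds on the power. Giving it slightly less and slightly more traffic does the same for the delay. Theorem 1 describes the resulting gain function. Theorem 2, the main result, gives the power and delay for symmetric Rayleigh links, a slow iteration and large $V$. Theorem 3 is a converse for a larger class of controllers.

Several tools are borrowed. The distance inequality for gradient flows is classical [13] and underlies regret analysis [8]. Learning dynamics are compared with one another, in a different setting, in [14]. We use the multi-slot drift method of [2]. For exact MWQ, the relation between backlog and Lagrange multipliers is developed in [15]. The stationary queue construction is due to Loynes [16], and diffusion-driven fluid queues appear in [17]. The constant $3\sqrt3$ rests on a first-passage formula of Burkhardt [18], which builds on McKean [19].

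*Notations:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb E[X;A]=\mathbb E[X1_A]$. The positive constants $c,C$ may change from line to line. They depend only on $R$ and on the lower bound $k_0$ or $\theta_0$ in force, and never on $L,\kappa,V,a$.

## II. System Model and Virtual Fluid Queues

### A. Topology, Channel and Arrival Models

In [1], distinct receivers use distinct bands, so it suffices to consider one receiver with $L\ge3$ incoming links. Given powers $\mathbf p$ and gains $g_l=|h_l|^2$, the feasible rates form the set

$$\mathcal C(\mathbf p,\mathbf g)=\Big\{\boldsymbol\mu\ge0:\ \sum_{l\in J}\mu_l\le\log\Big(1+\sum_{l\in J}g_lp_l\Big)\ \text{ for all }J\subseteq\{1,\dots,L\}\Big\}.$$

**Assumption 1 (Rayleigh CSI).** The $h_l$ are independent stationary solutions of $dh_l=-\frac a2h_l\,dt+\sqrt a\,dw_l$, where the $w_l$ are standard complex Wiener processes.

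This is the channel of [1] with its reflecting level $h_0$ set to zero, which also removes the power cap used there. Each gain is stationary, ergodic and reversible, has density $e^{-g}$, and satisfies

$$dg_l=a(1-g_l)\,dt+\sqrt{2ag_l}\,dB_l\tag{1}$$

with independent real Brownian motions $B_l$.

**Assumption 2 (Symmetric Arrivals).** Packets of unit size arrive according to Poisson processes $N_l$ of rate $\lambda=R/L$, independent of each other and of the channels.

We write $S=e^R-1$ for the constant received power that supports the sum rate $R$.

### B. The MWQ Iteration and Its Diversity Gain

Order the links so that $q_{\pi(1)}\ge\dots\ge q_{\pi(L)}$, and set $q_{\pi(L+1)}=0$. By [5], the MWQ objective is

$$\begin{aligned}\mathcal L(\mathbf p;\mathbf g,\mathbf q)&=\max_{\boldsymbol\mu\in\mathcal C(\mathbf p,\mathbf g)}\mathbf q\cdot\boldsymbol\mu-V\sum_lp_l\\&=\sum_{j=1}^L(q_{\pi(j)}-q_{\pi(j+1)})\log\Big(1+\sum_{i\le j}g_{\pi(i)}p_{\pi(i)}\Big)-V\sum_lp_l.\end{aligned}$$

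It is concave in $\mathbf p$, and $-V\le\partial\mathcal L/\partial p_l\le q_lg_l$. From a deterministic initial state, the system evolves in $\mathbb R_+^{2L}$ according to

$$\dot{\mathbf p}=\kappa[\nabla\mathcal L]^+_{\mathbf p},\qquad d\mathbf q=-\boldsymbol\mu\,dt+d\mathbf N,\qquad\boldsymbol\mu\in\arg\max_{\mathcal C(\mathbf p,\mathbf g)}\mathbf q\cdot\boldsymbol\mu.\tag{2}$$

Here $[\cdot]^+_{\mathbf p}$ sets a negative component to zero when $p_l=0$. The choice of maximizer allows time sharing between tied queues and idling at empty ones.

Between arrivals, (2) is a projected differential inclusion with an upper semicontinuous, compact and convex right side, so a solution exists [20]. For two solutions, concavity makes $\|\mathbf q-\mathbf q'\|^2+\|\mathbf p-\mathbf p'\|^2/\kappa$ nonincreasing. Hence $(\mathbf p,\mathbf q)$ is unique and adapted to the history $\mathcal F_t$ of the channels and arrivals. The bounds $q_l(t)\le q_l(0)+N_l(t)$ and $\dot p_l\le\kappa q_lg_l$ give finite moments at finite times.

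Define

$$P_t=\frac1t\int_0^t\mathbb E\sum_lp_l\,ds,\qquad Q_t=\frac1{Lt}\int_0^t\mathbb E\sum_lq_l\,ds.$$

The queues are *stable* if $\limsup_tQ_t<\infty$. Throughout, $(P,Q)$ denotes an arbitrary limit point of $(P_t,Q_t)$ as $t\to\infty$. As in [1], the average delay is $\overline T=Q/\lambda$.

**Definition 1 (Diversity Gain).** The diversity gain is $G=S/P$.

On a static channel of gain $G$, the minimum power is $S/G$. By Jensen's inequality, a stabilizing constant power allocation has $G\le1$.

### C. Virtual Fluid Queues

Call $K=\kappa V$ the *speed* of the iteration. To motivate the next definition, suppose that all queues equal $wV$ and that the total received power stays at $S$. Then (2) reads $\dot p_l=K[g_l/\theta-1]^+_{p_l}$ with $\theta=e^R/w$. Each power behaves like a buffer that is filled by its own channel.

**Definition 2 (Virtual Fluid Queue).** For $\theta>1$, let

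$$Z_l(t)=\sup_{s\ge0}\int_{t-s}^t(g_l(v)-\theta)\,dv,$$

and let $m(\theta)$ be its mean when $a=1$. The *virtual power* of speed $K'$ is $u_l=K'Z_l/\theta$.

The process $\mathbf u$ is stationary and satisfies $\dot u_l=K'[g_l/\theta-1]^+_{u_l}$. By time scaling, the law of $(g_l,aZ_l)$ at a fixed time does not depend on $a$. In particular, $\mathbb EZ_l=m(\theta)/a$.

## III. Performance Analysis of the MWQ Iteration with Many Links

### A. The Equivalent Gain

**Lemma 1 (Moments of the Virtual Fluid Queue).** Let $a=1$. The function $m$ is a convex decreasing bijection from $(1,\infty)$ to $(0,\infty)$, and

$$\mathbb E[gZ]=\theta m(\theta),\qquad\frac{2-\theta}{\theta-1}\le m(\theta)\le\frac1{\theta-1}.\tag{3}$$

For $\theta\ge\theta_0>1$, with $m'$ the right derivative,

$$\frac{2e^{-\theta}}\theta\le m(\theta)\le\frac{Ce^{-\theta}}\theta,\qquad\mathbb E[g^2Z^2]\le C\theta^2m(\theta),\qquad m'(\theta)\le-c\,m(\theta).\tag{4}$$

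*Proof:* See Appendix A.

By (3), the virtual powers of speed $K$ deliver mean received power $LKm(\theta)/a$. Equating this with $S$ leads to the following definition.

**Definition 3 (Equivalent Gain).** Let

$$k=\frac{L\kappa V}{aS},\qquad\Gamma(k)=m^{-1}(1/k).$$

The function $\Gamma$ is increasing. The last bound in (4) gives, for $k,k'$ bounded away from zero,

$$|\Gamma(k')-\Gamma(k)|\le C\,|\log(k'/k)|.\tag{5}$$

**Theorem 1 (Shape of the Equivalent Gain).** For every $k>0$,

$$1+\frac k{1+k}\le\Gamma(k)\le1+k.$$

As $k\to\infty$,

$$\Gamma(k)=\mathcal W(3\sqrt3\,k)+o(1)=\log k-\log\log k+\log(3\sqrt3)+o(1),$$

where $\mathcal W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

*Proof:* See Appendix B.

### B. Comparison with the Virtual System

The real queues are correlated with past channel states. To handle this, we need rates that the virtual powers can support and that do not depend on the distant past.

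**Lemma 2 (Virtual Rates with Finite Memory).** For each $\theta_0>1$ there is $C_1=C_1(R,\theta_0)$ with the following property. Suppose that $\theta\ge\theta_0$, $K'>0$, and

$$S':=\frac{LK'm(\theta)}a\le e^{R+1}-1,\qquad0<R'\le\log(1+S')-\frac{C_1K'}a.$$

Put $\tau=C_1(\log L)/a$. Then there are rates $\boldsymbol\nu(t)\in\mathcal C(\mathbf u(t),\mathbf g(t))$, $t\ge2\tau$, such that $\nu_l(t)\le R+2$, $\mathbb E\nu_l(t)=R'/L$, and $\boldsymbol\nu(t)$ is independent of $\mathcal F_{t-2\tau}$.

*Proof:* See Appendix C.

We tune the virtual system through its speed $K'>0$ and its load $R'\in[R/2,R+1/2]$, by setting

$$S'=e^{R'+C_1K'/a}-1,\qquad\theta=\Gamma\Big(\frac{LK'}{aS'}\Big).\tag{6}$$

Call $(K',R')$ *admissible* if $C_1K'/a\le1/2$ and $\theta\ge\theta_0$. Lemma 2 applies to every admissible pair.

**Lemma 3 (Two-Speed Drift Inequality).** Suppose that $(K'',R+1/2)$ is admissible for some $K''<K$. Then the queues in (2) are stable, $\limsup_tP_t<\infty$, and $\mathbf q(t)/t\to0$ almost surely. Moreover, every admissible pair $(K',R')$ satisfies

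$$(R'-R)\frac QV+\Big(1-\frac{K'}K\Big)\Big(P-\frac S\theta\Big)\le\frac{S'-S}\theta+\frac CV\Big(1+\frac{\log L}a\Big).\tag{7}$$

*Proof:* See Appendix D.

Each of the coefficients $R'-R$ and $1-K'/K$ can be given either sign. Inequality (7) therefore bounds both $P$ and $Q$ from above and from below.

**Theorem 2 (Power and Delay of the MWQ Iteration).** Fix $R,k_0>0$. There are $c,C>0$, depending only on $R$ and $k_0$, with the following property. Suppose that Assumptions 1 and 2 hold, $k\ge k_0$, and

$$\varepsilon:=\Gamma(k)\frac{\kappa V}a+\frac{\Gamma(k)^2}V\Big(1+\frac{\log L}a\Big)\le c.$$

Then the queues in (2) are stable, and

$$\Big|\frac{e^R-1}P-\Gamma(k)\Big|\le C\sqrt\varepsilon,\qquad\Big|\frac{\lambda\,\Gamma(k)}{Ve^R}\,\overline T-1\Big|\le C\sqrt\varepsilon.\tag{8}$$

*Proof:* See Appendix E.

**Remark 1 (An Equivalent Static Channel).** On a static channel of gain $\Gamma$, the minimum power is $(e^R-1)/\Gamma$, and the common backlog at which MWQ selects sum rate $R$ is $Ve^R/\Gamma$. These are the two values in (8). The error in the gain is additive, so it vanishes with $\varepsilon$ even when $\Gamma(k)\to\infty$. Since $\Gamma(k)\le C\log L$ for $\kappa V\le a$, we have $\varepsilon\to0$ whenever

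$$\frac{\kappa V\log L}a\to0\qquad\text{and}\qquad\frac{(1+1/a)\log^3L}V\to0.$$

## IV. Limits on the Diversity Gain at a Given Speed

### A. A Converse for All Controllers

In (2), no power decreases faster than $K=\kappa V$. This property alone limits the gain.

**Theorem 3 (Converse under a Ramp-Down Limit).** Under Assumptions 1 and 2, consider any power and rate control, causal or not, with $\boldsymbol\mu(t)\in\mathcal C(\mathbf p(t),\mathbf g(t))$ and $\mathbf q(t)/t\to0$ almost surely. Suppose that each $p_l(t)+Kt$ is nondecreasing, and let $k=LK/(aS)$. Then

$$P\ge S\,\sup_{\theta>1}\frac{1-k\,m(\theta)}\theta.\tag{9}$$

Moreover, $G\le\log(1+\min\{k,L\})+C$, and $G\le(1+\sqrt k)/(1-\sqrt k)$ when $k<1$.

*Proof:* See Appendix F.

For large $k$ in the range of Theorem 2, the gain of the plain gradient iteration is thus within $\log\log k+O(1)$ of the best in this class. The class includes controllers that know all future channels and can raise their powers instantly.

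### B. Iterations of Arbitrary Speed

The virtual system may be much slower than the real one. This removes the upper restriction on $\kappa$, at the cost of a less precise estimate.

**Corollary 1 (Effective Number of Links).** Under Assumptions 1 and 2, let

$$L_e=L\min\{1,\kappa V/a\}.$$

There are $L_0$ and $C$, depending only on $R$, such that if $L_e\ge L_0$ and $V\ge(1+1/a)\log^3L$, then the queues in (2) are stable and

$$\log L_e-2\log\log L_e-C\le G\le\log L_e+C.$$

*Proof:* See Appendix G.

## V. Scaling Regimes and Discussions

Fix $a$ and $R$, take $V=\log^4L$, and let $L\to\infty$. The results give the following regimes.

| Speed $\kappa V$ | Diversity gain $G$ | Source |
|---|---|---|
| $o(1/L)$ | at most $1+o(1)$, if $\mathbf q(t)/t\to0$ a.s. | Theorem 3 |
| $kaS/L$, with $k$ fixed | $\Gamma(k)+o(1)$ | Theorem 2 |
| $L^{-\alpha}$, with $0<\alpha<1$ | $(1-\alpha)\log L-\log\log L+O(1)$ | Theorems 1, 2 |
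| at least $L^{-o(1)}$ | $(1+o(1))\log L$ | Corollary 1 |

The first two rows locate, for large networks, the loss of advantage over constant power that was observed in [1]. It occurs when $a$ exceeds the order of $L\kappa V$, which is $L$ times the speed of the iteration. The last row includes every fixed $\kappa>0$ and every fixed speed, however small. In these cases the iteration attains the optimal gain $\log L$ to first order.

The results also bear on step size selection. With equal queues $wV$, the Hessian of $\mathcal L$ at $\mathbf p=0$ has norm $wV\|\mathbf g\|^2$, which suggests scaling the speed as $1/L$. By Theorem 3, this choice keeps the gain bounded however many links are added.

The analysis is restricted to continuous time, current CSI, identical links and fixed total load. The achievability results need large $V$, and the delay in Theorem 2 is of order $LV/\Gamma(k)$. We make no claim about the low-delay part of the tradeoff curve.

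## VI. Conclusions

For a large symmetric Rayleigh network with a slow MWQ iteration and large $V$, one fluid queue determines both the power and the delay. The number of links, the speed of the iteration and the fading rate affect the gain through the single ratio $L\kappa V/a$. The gain rises from $1$ and, for large values of this ratio, follows a Lambert function. Its logarithmic growth cannot be improved by any stabilizing controller with the same ramp-down limit.

## Appendix A: Proof of Lemma 1

*Tail bound.* Choose $\beta\in(0,1)$ with $(1-\beta)\theta_0>1$. Put $\gamma=\beta(1-\beta)$ and $c_0=\gamma\theta_0-\beta>0$. By (1),

$$\exp\Big\{\beta g(s)+\gamma\int_0^sg\,dv-\beta s\Big\}$$

is a nonnegative local martingale with initial mean $1/(1-\beta)$. Its logarithm is at least $\gamma\int_0^s(g-\theta)\,dv+c_0s$. The maximal inequality and reversibility give, for $x,s_0\ge0$,

$$\Pr\Big\{\sup_{s\ge s_0}\int_{t-s}^t(g-\theta)\,dv>x\Big\}\le\frac{e^{-\gamma x-c_0s_0}}{1-\beta}.\tag{10}$$

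In particular, each moment of $Z$ is bounded uniformly in $\theta\ge\theta_0$.

*Moment identities.* Let $y=g-\theta$ and $b_j=\mathbb E[y^j;Z>0]$. We have

$$dy=(1-\theta-y)\,dt+\sqrt{2(\theta+y)}\,dB,\qquad\dot Z=y1_{\{Z>0\}},$$

and $y>0$ implies $Z>0$. By stationarity, the Itô drift of each polynomial in $(Z,y)$ has mean zero. The polynomials $Z,Z^2,Z^3$ give

$$b_1=\mathbb E[Zy]=\mathbb E[Z^2y]=0,$$

so that $\mathbb E[gZ]=\theta m$. The polynomials $Zy,Zy^2,Z^2y,Z^2y^2$ then give

$$(\theta-1)m=b_2,\qquad\mathbb E[Zy^2]=\tfrac12b_3+\theta m,\tag{11}$$

$$(\theta-1)\mathbb EZ^2=2\mathbb E[Zy^2],\qquad\mathbb E[Z^2y^2]=\theta\,\mathbb EZ^2+\mathbb E[Zy^3].\tag{12}$$

*Proof of (3).* Since $b_1=0$, we have $\mathbb E[-y;Z=0]=\theta-1$. On $\{Z=0\}$ we have $0\le-y\le\theta$. Hence

$$(\theta-1)^2\le\mathbb E[y^2;Z=0]\le\theta(\theta-1).$$

Subtracting from $\mathbb Ey^2=1+(\theta-1)^2$ gives $2-\theta\le b_2\le1$, and (3) follows from (11).

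The variable $Z$ is a supremum of affine functions of $\theta$, so $m$ is convex. It is positive, and by (3) it tends to $\infty$ at $1$ and to $0$ at $\infty$. It is therefore a decreasing bijection.

*Proof of (4).* Let $\varphi_\theta(z)=\Pr(Z>0\mid g=\theta-z)$ for $0<z<\theta$, and $\varphi_\theta(z)=0$ for $z\ge\theta$. Put $n_j=\int_0^\infty z^je^z\varphi_\theta(z)\,dz$. Then $b_j=e^{-\theta}(j!+(-1)^jn_j)$, so

$$n_1=1,\qquad m(\theta)=\frac{(2+n_2)e^{-\theta}}{\theta-1}.\tag{13}$$

The Cauchy–Schwarz inequality, followed by (11) and $\mathbb E[Zy^2]\ge0$, gives

$$n_2^2\le n_1n_3=n_3\le6+\frac{2\theta}{\theta-1}(2+n_2).$$

Thus $n_2,n_3\le C$, and (13) gives the bounds on $m$.

Now (11) gives $\mathbb E[Zy^2]\le Ce^{-\theta}$, and (12) gives $\mathbb EZ^2\le Ce^{-\theta}/\theta$. Since $Zy^3\le\frac12Z^2y^2+\frac12(y^+)^4$, (12) also gives

$$\mathbb E[Z^2y^2]\le2\theta\,\mathbb EZ^2+24e^{-\theta}.$$

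Therefore $\mathbb E[g^2Z^2]=\theta^2\mathbb EZ^2+\mathbb E[Z^2y^2]\le C\theta e^{-\theta}\le C\theta^2m$.

Finally, the bounds on $m$ provide $\Delta=\Delta(\theta_0)$ with $m(\theta+\Delta)\le m(\theta)/2$. By convexity, $m'(\theta)\le-m(\theta)/(2\Delta)$. ∎

## Appendix B: Proof of Theorem 1

The first statement is (3) at $\theta=\Gamma(k)$. For the second, we use the following result of Burkhardt [18]. If $v(s)=z+s+\sqrt2B(s)$ with $z>0$ and $B$ a standard Brownian motion, then

$$\Pr\Big\{\int_0^tv(s)\,ds>0\text{ for all }t>0\Big\}=\operatorname{erf}\sqrt{3z/2}.$$

An integral that returns to zero almost surely also becomes negative. This is clear if $v<0$ at the return. If $v=0$, it follows from the strong Markov property, Girsanov's theorem and the zero-one law. So the integral takes a negative value with probability $\varphi(z):=\operatorname{erfc}\sqrt{3z/2}$.

Take $a=1$, start $g$ at $\theta-z$, and put $y_\theta(s)=g(s/\theta)-\theta$. By reversibility, $\varphi_\theta(z)$ is the probability that $\int_0^ty_\theta\,ds>0$ for some $t$. We have

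$$dy_\theta=-\Big(1+\frac{y_\theta-1}\theta\Big)ds+\sqrt{2(1+y_\theta/\theta)}\,dB,\qquad y_\theta(0)=-z.$$

The coefficients converge locally uniformly to constants, so $y_\theta$ converges in law to $-v$ on compact time intervals. The event that the integral is positive at some $t\le t_0$ is open. Letting first $\theta$ and then $t_0$ tend to infinity gives

$$\liminf_{\theta\to\infty}\varphi_\theta(z)\ge\varphi(z).\tag{14}$$

The function $\varphi$ is the tail of $\xi=\chi_1^2/3$, and $\mathbb Ee^{s\xi}=(1-2s/3)^{-1/2}$. Hence $\mathbb Ee^\xi=\mathbb E[\xi e^\xi]=\sqrt3$ and $\mathbb E[\xi^2e^\xi]=3\sqrt3$. It follows that

$$\int_0^\infty ze^z\varphi\,dz=\mathbb E[(\xi-1)e^\xi]+1=1,$$

$$\int_0^\infty z^2e^z\varphi\,dz=\mathbb E[(\xi^2-2\xi+2)e^\xi]-2=3\sqrt3-2.$$

Since $n_1=1$, both $ze^z\varphi_\theta$ and $ze^z\varphi$ are probability densities. By (14) and dominated convergence,

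$$\int ze^z|\varphi_\theta-\varphi|\,dz=2\int ze^z(\varphi-\varphi_\theta)^+dz\to0.$$

The bound $n_3\le C$ supplies uniform integrability, so $n_2\to3\sqrt3-2$. By (13), $\theta e^\theta m(\theta)\to3\sqrt3$. Thus $\Gamma(k)e^{\Gamma(k)}=3\sqrt3\,k(1+o(1))$, which proves the theorem. ∎

## Appendix C: Proof of Lemma 2

For $t\in[n\tau,(n+1)\tau)$, let $\tilde g_l$ solve (1) with the same $B_l$, starting from $0$ at time $(n-1)\tau$. This is a strong solution, and $\tilde g_l\le g_l$ by the one-dimensional comparison theorem [21, Section 5.2.C]. Define

$$\tilde Z_l=\sup_{0\le s\le\tau/2}\int_{t-s}^t(\tilde g_l-\theta)\,dv,\qquad x_l=\frac{K'}\theta\,\tilde g_l(t)\tilde Z_l,\qquad Y=\sum_lx_l.$$

The $x_l$ are i.i.d., jointly independent of $\mathcal F_{t-2\tau}$, and satisfy $0\le x_l\le g_l(t)u_l(t)$.

We first estimate the loss caused by the restart, dropping the index $l$. By (1), $\mathbb E(g-\tilde g)\le e^{-a\tau/2}$ on $[t-\tau/2,t]$. Also,

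$$0\le Z-\tilde Z\le\int_{t-\tau/2}^t(g-\tilde g)\,dv+\Big(\sup_{s\ge\tau/2}\int_{t-s}^t(g-\theta)\,dv\Big)^+.$$

By (10) and time scaling, $a\,\mathbb E(Z-\tilde Z)\le Ce^{-ca\tau}$. Next,

$$gZ-\tilde g\tilde Z\le(g-\tilde g)^{1/2}g^{1/2}Z+(Z-\tilde Z)^{1/2}gZ^{1/2}.$$

The Cauchy–Schwarz inequality and the uniform moment bounds give $a\,\mathbb E[gZ-\tilde g\tilde Z]\le Ce^{-ca\tau}$.

By (3), $\mathbb E\sum_lg_lu_l=S'$. If $C_1$ is large enough, then $Le^{-ca\tau}\le1$. Together with (4), this yields

$$0\le S'-\mathbb EY\le\frac{CK'}a,\qquad\operatorname{Var}Y\le\frac{LK'^2}{\theta^2}\,\mathbb E[g^2Z^2]\le\frac{CS'K'}a,\tag{15}$$

with $C$ independent of $C_1$.

Let $\psi(x)=\min\{\log(1+x),R+2\}$. Because $\log(1+S')\le R+1$, every $x\ge0$ satisfies

$$\psi(x)\ge\log(1+S')+\frac{x-S'}{1+S'}-\frac{(x-S')^2}2.$$

Using (15) and $(S'-\mathbb EY)^2\le S'(S'-\mathbb EY)$, we obtain $\mathbb E\psi(Y)\ge\log(1+S')-CK'/a$. This is at least $R'$ when $C_1$ is large enough.

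Set

$$\nu_l(t)=\frac{R'}{\mathbb E\psi(Y)}\cdot\frac{x_l\,\psi(Y)}Y,$$

with $\nu_l=0$ if $Y=0$. Since $\psi(x)/x$ is nonincreasing, $\sum_{l\in J}\nu_l\le\psi(\sum_{l\in J}x_l)$ for every $J$. This gives feasibility and $\nu_l\le R+2$. Symmetry gives $\mathbb E\nu_l=R'/L$. ∎

## Appendix D: Proof of Lemma 3

Fix an admissible pair, and take $\boldsymbol\nu$ from Lemma 2, with $\boldsymbol\nu(t)=0$ for $t<2\tau$. Put $r=K'/K$ and

$$\Phi=\frac{\|\mathbf q\|^2}{2V}+\frac{\|\mathbf p-\mathbf u\|^2}{2K}.$$

The projection in (2) increases $\dot p_l$ only when $p_l=0\le u_l$. By this fact, concavity, and the feasibility of $\boldsymbol\nu$,

$$(\mathbf p-\mathbf u)\cdot\dot{\mathbf p}\le\kappa\big[\mathcal L(\mathbf p)-\mathcal L(\mathbf u)\big]\le\kappa\,\mathbf q\cdot(\boldsymbol\mu-\boldsymbol\nu)-K\sum_l(p_l-u_l).$$

The same property of the projection gives

$$(\mathbf u-\mathbf p)\cdot\dot{\mathbf u}\le K'\sum_l(u_l-p_l)(g_l/\theta-1).$$

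The drift of $\|\mathbf q\|^2/2$ is $-\mathbf q\cdot\boldsymbol\mu+\lambda\sum_lq_l+R/2$, so the terms $\mathbf q\cdot\boldsymbol\mu$ cancel in the drift of $\Phi$. By (3), $\mathbb E[u_l(g_l/\theta-1)]=0$ and $\mathbb E\sum_lu_l=S'/\theta$. Writing $X_t=t^{-1}\int_0^t\mathbb E[\mathbf g\cdot\mathbf p]\,ds$, we obtain

$$\frac{\mathbb E\Phi(t)-\mathbb E\Phi(0)}t+(1-r)P_t+\frac r\theta X_t\le\frac{S'}\theta+\frac1V\Big(RQ_t+\frac R2-\frac1t\int_0^t\mathbb E[\mathbf q\cdot\boldsymbol\nu]\,ds\Big).\tag{16}$$

For $s\ge2\tau$ we have $q_l(s)\ge q_l(s-2\tau)-\int_{s-2\tau}^s\mu_l\,dv$. Lemma 2 therefore gives

$$\mathbb E[q_l(s)\nu_l(s)]\ge\frac{R'}L\,\mathbb Eq_l(s-2\tau)-(R+2)\,\mathbb E\int_{s-2\tau}^s\mu_l\,dv.$$

Up to time $t$, the expected total backlog and the expected total departures are each at most $Rt+\sum_lq_l(0)$. Summing over $l$ and integrating over $s\in[2\tau,t]$ gives

$$\frac1t\int_0^t\mathbb E[\mathbf q\cdot\boldsymbol\nu]\,ds\ge R'Q_t-4\tau R(R+2)-O(1/t).$$

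Substituting into (16),

$$\frac{\mathbb E\Phi(t)}t+(R'-R)\frac{Q_t}V+(1-r)P_t+\frac r\theta X_t\le\frac{S'}\theta+\frac CV\Big(1+\frac{\log L}a\Big)+O(1/t).\tag{17}$$

First apply (17) to $(K'',R+1/2)$. All terms on the left are nonnegative and have positive coefficients. Hence $P_t$ and $Q_t$ remain bounded, and $\mathbb E\|\mathbf q(t)\|^2=O(t)$.

By the Borel–Cantelli lemma, $\mathbf q(n^2)/n^2\to0$ almost surely. The number of arrivals in $[n^2,(n+1)^2]$ is $o(n^2)$ almost surely, so $\mathbf q(t)/t\to0$.

The expected departures up to time $t$ equal $Rt+o(t)$. Since $\sum_l\mu_l\le\log(1+\mathbf g\cdot\mathbf p)$, Jensen's inequality gives $\liminf_tX_t\ge S$. For any admissible pair, dropping $\Phi\ge0$ in (17) and passing to the limit point now gives (7). ∎

## Appendix E: Proof of Theorem 2

Write $\Gamma=\Gamma(k)>1$ and $\delta=\sqrt\varepsilon$, and choose $\theta_0=\Gamma(k_0S/(2e^{R+1}))$. For $K/2\le K'\le2K$,

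$$\frac{C_1K'}a\le\frac{C\delta^2}\Gamma,\qquad\frac1V\Big(1+\frac{\log L}a\Big)\le\frac{\delta^2}{\Gamma^2}.$$

If $c$ is small, then $C_1K'/a\le1/2$. Consequently $S'\le e^{R+1}$ and $\theta\ge\theta_0$ in (6). Every pair with $K/2\le K'\le2K$ and $R'\in[R/2,R+1/2]$ is thus admissible, and Lemma 3 applies.

In each choice below, $K'/K$ and $S'/S$ equal $1+O(\delta)$. By (5), $|\theta-\Gamma|\le C\delta$, and hence $|1/\theta-1/\Gamma|\le C\delta/\Gamma^2$.

*Power.* Take $R'=R$ and $K'=(1\mp\delta)K$. Then $S'-S\le C\delta^2/\Gamma$, and (7) gives

$$\pm\delta\Big(P-\frac S\theta\Big)\le\frac{C\delta^2}{\Gamma^2}.$$

The two signs together give $|P-S/\Gamma|\le C\delta/\Gamma^2$. For small $c$, this implies $|S/P-\Gamma|\le C\delta$.

*Delay.* Take $K'=K$ and $R'=R\pm\delta$. Then $S'-S=\pm\delta e^R+O(\delta^2)$, and (7) gives

$$\pm\delta\,\frac QV\le\pm\delta\,\frac{e^R}\Gamma+\frac{C\delta^2}\Gamma.$$

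Hence $|Q/V-e^R/\Gamma|\le C\delta/\Gamma$. Since $Q=\lambda\overline T$, this proves (8). ∎

## Appendix F: Proof of Theorem 3

Fix $\theta>1$, and let $\sigma_l$ be the last zero of $Z_l$ up to time $t$. Appendix A shows that $\Pr(Z_l=0)>0$. The times that $Z_l$ spends at zero in $[0,\sigma_l]$ and in $[0,t]$ are equal, so the ergodic theorem gives $\sigma_l/t\to1$ almost surely.

We have $\dot Z_l\ge g_l-\theta$ and $dp_l\ge-K\,ds$. Integration by parts gives

$$\int_0^{\sigma_l}p_l(g_l-\theta)\,ds\le\int_0^{\sigma_l}p_l\,dZ_l=-p_l(0)Z_l(0)-\int_0^{\sigma_l}Z_l\,dp_l\le K\int_0^tZ_l\,ds.$$

With $\sigma=\min_l\sigma_l$, it follows that

$$\theta\int_0^t\sum_lp_l\,ds\ge\int_0^\sigma\mathbf g\cdot\mathbf p\,ds-K\sum_l\int_0^tZ_l\,ds.$$

Since $\mathbf q(t)/t\to0$, the average sum rate tends to $R$. By Jensen's inequality, the first term on the right is at least $(S-o(1))t$. By the ergodic theorem, the second equals $(Sk\,m(\theta)+o(1))t$. Fatou's lemma now gives (9).

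For $k<1$, take $\theta=1+\sqrt k$. Then $k\,m(\theta)\le\sqrt k$ by (3), which gives the last claim.

For general $k$, take $\theta=\log(1+k)+C$, with $C\ge2$ so large that (4) gives $k\,m(\theta)\le1/\theta$. Then $G\le\theta^2/(\theta-1)\le\theta+2$.

The remaining bound is the usual multiuser diversity limit. For any $\theta>0$,

$$\log(1+\mathbf g\cdot\mathbf p)\le\log\Big(1+\theta\sum_lp_l\Big)+\frac1\theta\sum_l(g_l-\theta)^+.$$

Averaging gives $R\le\log(1+\theta P)+Le^{-\theta}/\theta$, and so $\theta P\ge S-Le^{R-\theta}/\theta$. Take $\theta=\log L+C$ with $C\ge2$ and $e^C\ge e^R/S$. Then $\theta P\ge S(1-1/\theta)$, and again $G\le\theta+2$. ∎

## Appendix G: Proof of Corollary 1

Take $\theta_0=2$ and $K'=\frac12\min\{K,a/\log L\}$. Since $L\ge L_e\ge L_0$,

$$\frac{L_e}{2\log L_e}\le\frac{LK'}a\le L,\qquad\frac{C_1K'}a\le\frac C{\log L}.$$

For large $L_0$ and $R'\in\{R,R+1/2\}$, Theorem 1 shows that $\theta$ in (6) satisfies

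$$\log L_e-2\log\log L_e-C\le\theta\le\log L+C.$$

Both pairs are then admissible, and Lemma 3 gives stability and $\mathbf q(t)/t\to0$. Theorem 3 gives the upper bound on $G$.

For $R'=R$ we have $S'-S\le C/\log L$. By the hypothesis on $V$, the right side of (7) is at most

$$\frac C{\theta\log L}+\frac C{\log^2L}\le\frac C{\theta^2}.$$

Since $1-K'/K\ge1/2$, we get $P\le S/\theta+C/\theta^2$. Hence $G\ge\theta-C$. ∎
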